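# Minimax Rates and Phase Diagrams for the Mean of (Non-)Sparse Functional Data with Covariate Adjustments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the covariate-adjusted mean of $T$ independent random functions, each observed with noise at $n$ random points. The design distribution is known but arbitrary, the mean is bounded, and the functions and errors only need bounded variances. Existing results show a sparse regime, a dense regime and one transition between them. We determine how general this picture is. For every convex class of mean functions and all $T$ and $n$, we give the minimax risk up to logarithmic factors, by a formula that involves only the class and the design. We then find all phase diagrams. A function $r$ with values in $[0,1]$ gives the minimax rate $T^{-r(\theta)+o(1)}$ of some convex class at $n=\lceil T^\theta\rceil$ if and only if $r(\theta)$ is nondecreasing and $r(\theta)/(1+\theta)$ is nonincreasing. Thus there can be infinitely many transitions, or no dense regime at all. Finally, if estimators must be stable under misspecification, there is at most one transition for every class with polynomial metric entropy, convex or not.

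Keywords: functional data, covariate adjustment, minimax risk, phase transition, metric entropy, misspecification

## 1 Introduction

Hourly electricity prices can be viewed as noisy evaluations of a daily price curve. The argument of the curve, electricity demand, changes from hour to hour. A second variable, the mean temperature, is shared by all observations of the day. Liebl (2016) describes such data by

$$Y_{it}=P_t(X_{it},Z_t)+\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1}$$

where the $P_t$ are latent random functions with mean $\mu(x,z)$. Further points on a curve bring new values of $X$ but no new value of $Z$. How much are they worth for estimating $\mu$?

Covariate-adjusted functional data go back to Cardot (2007) and Jiang and Wang (2010). Liebl (2016) answers the question for local linear smoothing of a twice differentiable mean. With $n\sim T^\theta$, the squared error is of order $(Tn)^{-2/3}$ up to $\theta=1/5$ and of order $T^{-4/5}$ beyond. So an additional point is at first as useful as an independent observation, and afterwards does not improve the rate.

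The same shape appears without covariates (Cai and Yuan, 2011; Zhang and Wang, 2016; Li, 2026) and for spatially indexed curves (Dette and Hu, 2026). The closest result for general function classes is that of Yan et al. (2023). They bound the least squares risk by $1/T$ plus a complexity term for $Tn$ independent observations. Their design points are independent, which excludes a shared covariate.

For independent data, minimax rates over general classes are determined by metric entropy (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999; Prasadan and Neykov, 2024; Li and Neykov, 2026). This does not carry over to model (1). The law of the curves is an infinite-dimensional nuisance parameter, and the information in one curve is not a function of the $L^2$ distances between the candidate means. General results for convex models treat scalar functionals (Donoho and Liu, 1991) or leave polynomial gaps (Chen et al., 2024).

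We work with independent curves, bounded means and variances, and a known design distribution. In this setting we make three contributions.

First, we compute, up to logarithmic factors, the information in one curve under the least favorable law of the random functions. It is an entropy integral of the candidate means in the *maximum* norm over the $n$ design points, although the loss is quadratic. This yields the minimax risk of every convex class up to logarithmic factors.

Second, we classify the phase diagrams of convex classes. They obey two monotonicity constraints and nothing else. For instance, additional points can be useless until $n=T$ and then improve the rate all the way to $1/T$.

Third, we explain why the familiar shape is nevertheless so common. For every class with polynomial entropy, convex or not, the best rate among estimators that tolerate misspecification has that shape. For classes that contain their own sections, this gives the minimax rate and an explicit threshold, of which Liebl's $1/5$ is one case.

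Section 2 sets out the model, Section 3 states the results, Section 4 applies them to smooth and shape-constrained means, and Section 5 concludes. All proofs are in the supplement that follows the references.

## 2 Model and assumptions

Write $\mathbf D_t=(Z_t,X_{1t},\dots,X_{nt})$ for the design of curve $t$, and $O_t=(\mathbf D_t,\mathbf Y_t)$ for all of its data. We drop the index $t$ for a generic curve. Throughout, $L=\log(3Tn)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Assumptions

**A-RD** (Random Design) The pair $(X,Z)$ has a known law $\nu$ on a product of standard Borel spaces. The designs $\mathbf D_t$ are iid, $Z_t$ is distributed as $Z$, and given $Z_t$ the $X_{it}$ are iid with law $\nu(\cdot\,|Z_t)$.

**A-MO** (Moments) The $P_t$ are iid jointly measurable random functions with $|\mu(x,z)|\le1$ and $\mathbb V(P_t(x,z))\le1$ for all $(x,z)$. The errors are iid with mean zero and variance at most one. Designs, functions and errors are independent. A law of $(P_t,\epsilon_{it})$ with these properties is called *admissible*.

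**A-FC** (Function Class) $\mathcal F$ is a nonempty set of measurable functions of $(x,z)$ that are bounded by one.

**A-AS** (Asymptotic Scenario) In statements about exponents, $\nu$ and $\mathcal F$ are fixed, $T\to\infty$ and $n=\lceil T^\theta\rceil$. The case $\theta=\infty$ means that the pairs $(Z_t,P_t(\cdot,Z_t))$ are fully observed.

*Remark on assumption A-RD:* No densities are required. The variables may be multivariate, and the domain of a curve may depend on $Z_t$.

Let $\|\cdot\|$ be the norm of $L^2(\nu)$. The minimax risk is

$$R(T,n)=\inf_{\hat\mu}\ \sup\ \mathbb E\|\hat\mu-\mu\|^2,$$

where the supremum runs over all admissible laws with $\mu\in\mathcal F$.

### 2.2 The curve entropy

A *prior* is a finitely supported probability $\pi$ on measurable functions bounded by one. Put $|g|_{\mathbf D}=\max_{i\le n}|g(X_i,Z)|$. For $f$ in the support of $\pi$, define

$$h_\pi(f,\delta)=-\log\pi\{g:|g-f|_{\mathbf D}\le\delta\},\qquad \lambda_\pi(f)=\int_0^2\delta\;\mathbb E\,h_\pi(f,\delta)\,d\delta,$$

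where the expectation is over $\mathbf D$. The *curve entropy* of $\pi$ is

$$\Lambda_n(\pi)=\sum_f\pi(f)\,\lambda_\pi(f). \tag{2}$$

For a finite set $F$, let $\Lambda_n(F)$ be the curve entropy of the uniform prior on $F$. Let $\operatorname{sep}(F)$ be the smallest $\|\cdot\|$-distance between two members of $F$. The *critical radius* is

$$\rho(T,n)=\sup\big\{\operatorname{sep}(F):\ F\subset\mathcal F,\ 2\le|F|<\infty,\ T\Lambda_n(F)\le\log|F|\big\}, \tag{3}$$

with $\sup\emptyset=0$. It depends only on $\mathcal F$, $\nu$, $T$ and $n$.

## 3 Main Results

The assumptions of Section 2.1 are in force throughout.

### 3.1 The minimax risk of a convex class

Draw $f$ from a prior $\pi$, and then draw one curve from an admissible law with mean $f$. Let $I_n^*(\pi)$ be the infimum of the mutual information $I(f;O_1)$ over all choices of these laws.

**Theorem 3.1** *For every prior $\pi$ and all $T,n\ge1$,*

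$$\Lambda_n(\pi)\le CL^2I_n^*(\pi)+\frac CT\qquad\text{and}\qquad I_n^*(\pi)\le CL^2\Lambda_n(\pi)+\frac1{10T}.$$

**Theorem 3.2** *If $\mathcal F$ is convex, then for all $T,n\ge1$,*

$$cL^{-2}\rho(T,n)^2\le R(T,n)\le CL^5\rho(T,n)^2 .$$

To see what (3) says, take the uniform design on the unit square and divide the square into $k_X\times k_Z$ cells. Let $F$ consist of the functions that equal $u$ or $-u$ on each cell. For $\delta<2u$, the quantity $h_\pi$ is $\log2$ times the number of cells that the curve visits. Hence $\Lambda_n(F)\asymp u^2\min(n,k_X)$, and the condition in (3) reads

$$u^2\lesssim\frac{k_Xk_Z}{Tn}+\frac{k_Z}T .$$

With bandwidths $1/k_X$ and $1/k_Z$, these are the orders of the two competing variance terms in Theorem 3.1 of Liebl (2016).

Theorem 3.2 holds with the same proof if both the loss and $\operatorname{sep}$ are measured in $L^2(w)$, for any probability $w$. This covers, for example, a mean price curve weighted by the demand distribution of another period.

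### 3.2 All possible phase diagrams

We call $r$ the *phase diagram* of $(\mathcal F,\nu)$ if $R(T,\lceil T^\theta\rceil)=T^{-r(\theta)+o(1)}$ for every $\theta\in[0,\infty)$.

**Theorem 3.3** *A function $r:[0,\infty)\to\mathbb R$ is the phase diagram of some design and some convex class of positive diameter if and only if*

$$0\le r\le1,\qquad r(\theta)\text{ is nondecreasing},\qquad \frac{r(\theta)}{1+\theta}\text{ is nonincreasing}. \tag{4}$$

*Every such $r$ occurs under the uniform design on $[0,1]^2$.*

The last condition in (4) says that spreading a fixed number of observations over more curves never worsens the exponent. This is not evident, because observations with different covariates cannot simply be merged into one curve. We derive it from Theorem 3.2.

Conditions (4) leave much freedom. The example of the introduction is $r(\theta)=\min\{1,\max\{1/2,(1+\theta)/4\}\}$. For $r(\theta)=(1+\theta)/(2+\theta)$, no polynomial sampling frequency is dense. Staircases with infinitely many steps are also allowed. The classes that we construct are artificial, but their lower bounds need only a Gaussian random intercept and Gaussian errors.

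### 3.3 Stable estimation has at most one transition

We now drop convexity. A class has *entropy exponent* $\alpha\in(0,\infty)$ if the logarithm of its $\varepsilon$-covering number in $L^2$ is $\varepsilon^{-\alpha+o(1)}$ as $\varepsilon\to0$.

Call $s\in[0,1]$ *stably attainable* at $\theta\in[0,\infty]$ if there are estimators with

$$\mathbb E\|\hat\mu-\mu\|^2\le T^{o(1)}\Big(\inf_{f\in\mathcal F}\|f-\mu\|^2+T^{-s}\Big) \tag{5}$$

uniformly over all admissible laws, whether or not $\mu\in\mathcal F$. By a diagonal argument there is a largest such $s$, which we denote by $\bar r(\theta)$.

**Theorem 3.4** *For every design and every class $\mathcal F$ with entropy exponent $\alpha$,*

$$\bar r(\theta)=\min\Big\{\frac{2(1+\theta)}{2+\alpha},\ \bar r(\infty)\Big\},\qquad 0\le\theta<\infty .$$

The first term is the exponent for $Tn$ independent observations. The second is the stable exponent for fully observed curves. The two extreme sampling schemes therefore determine the stable rate in all intermediate cases.

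If $Z$ is constant, the average of the fully observed curves shows that $\bar r(\infty)=1$. By the lower bounds (15) and (16) below, a convex class with entropy exponent $\alpha$ then has the diagram $\min\{2(1+\theta)/(2+\alpha),1\}$. Among such classes, the additional shapes of Theorem 3.3 thus require a covariate.

For many classes $\bar r(\infty)$ can be read off the *sections* $z\mapsto f(x,z)$.

**Corollary 3.1** *Suppose that $\nu(dx|z)=p(x|z)\,\omega(dx)$ for a probability $\omega$ and a bounded $p$. Suppose that every section of every $f\in\mathcal F$, viewed as a function constant in $x$, belongs to $\mathcal F$. If $\mathcal F$ and the class of all its sections have entropy exponents $\alpha$ and $\beta$, then*

$$r(\theta)=\bar r(\theta)=\min\Big\{\frac{2(1+\theta)}{2+\alpha},\ \frac2{2+\beta}\Big\}.$$

*The transition lies at $\theta^*=(\alpha-\beta)/(2+\beta)$.*

### 3.4 Discussion of the proofs

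The least favorable curves expand the mean over dyadic scales. A curve displays the increment of size $\delta$ only with probability about $\delta^2$, and then magnifies it to remain unbiased. What the expansion misses is hidden in the measurement error. For the upper bounds, we give a Bayesian statistician a hint about $\mu$. After some further curves the hint can be shortened at little cost, and eventually it can be dropped.

Several ingredients are borrowed. The integral in (2) is modeled on majorizing measures (Fernique, 1975). Randomized unbiased expansions are used by Rhee and Glynn (2015). The telescoping bound (11) is that of Haussler et al. (1994). Our use of the chain rule follows Yang and Barron (1999), and learning about a compressed target appears in Russo and Van Roy (2022). We also use medians of means (Nemirovsky and Yudin, 1983) and minimum distance selection (Yatracos, 1985). Sections play a related role in learning on product spaces (Coregliano and Malliaris, 2024).

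## 4 Application

Let $X$ and $Z$ have dimensions $d_X$ and $d_Z$. Suppose that their joint density on the unit cube is bounded and bounded away from zero. Each class in Table 1 contains its sections, so Corollary 3.1 applies. The entropy exponents in the three rows are those of Kolmogorov and Tikhomirov (1959), Gao and Wellner (2007), and Guntuboyina and Sen (2013).

| Class (bounded by one) | $\alpha$ | $\beta$ | $R(T,n)$ up to $T^{o(1)}$ | $\theta^*$ |
|---|---|---|---|---|
| Hölder ball of order $s$ | $\frac{d_X+d_Z}s$ | $\frac{d_Z}s$ | $(Tn)^{-\frac{2s}{2s+d_X+d_Z}}+T^{-\frac{2s}{2s+d_Z}}$ | $\frac{d_X}{2s+d_Z}$ |
| Nondecreasing in $x$ and $z$, $d_X=d_Z=1$ | $2$ | $1$ | $(Tn)^{-1/2}+T^{-2/3}$ | $1/3$ |
| Jointly convex, $d_X=d_Z=1$ | $1$ | $1/2$ | $(Tn)^{-2/3}+T^{-4/5}$ | $1/5$ |

Table 1: Minimax rates and thresholds.

The first row with $s=2$ and $d_X=d_Z=1$ shows that, in our setting, no estimator improves on the exponents that Liebl (2016) obtains for the mean. The other two rows use shape constraints only. Such constraints are natural for supply curves.

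## 5 Conclusion

For bounded convex classes, the curve entropy determines the minimax risk of the covariate-adjusted mean up to logarithmic factors, and conditions (4) describe all phase diagrams. For classes with an entropy exponent, a single sparse-to-dense transition follows from stability under misspecification.

The results have clear limits. They assume independent curves and a known design. The general upper bounds prove that estimators exist but give no efficient algorithm. The lower bound of Theorem 3.2 may use rough, non-Gaussian curves, so restricting the law of the curves could lower the risk for some classes. The powers of $L$ are not optimized, and the covariance function is not treated.

# Supplement: Proofs

We write $\bar h(\delta)=\mathbb E\,h_\pi(f,\delta)$, where $f\sim\pi$ is independent of $\mathbf D$. This function is nonincreasing and vanishes for $\delta\ge2$. By definition, $\Lambda_n(\pi)=\int_0^2\delta\,\bar h(\delta)\,d\delta$.

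## S.1 Properties of the curve entropy

**Lemma S.1** *For every prior $\pi$:*

*(i) $\bar h(\delta)\le n\log(4/\delta)$ for $\delta\le2$, and $\Lambda_n(\pi)\le3n$.*

*(ii) $|F|\,\Lambda_n(F)\le4\sum_{f\in F}\lambda_\pi(f)$ for every nonempty subset $F$ of the support of $\pi$.*

*(iii) $\Lambda_n(\pi)\le4\lceil n/n'\rceil\,\Lambda_{n'}(\pi)$ for all $n,n'\ge1$.*

*(iv) If $f,g\sim\pi$ are independent, then $\mathbb E\|f-g\|^2\le\mathbb E|f-g|_{\mathbf D}^2\le2\Lambda_n(\pi)$.*

*Proof.* Let $B(y,\delta)$ be the closed ball of the maximum norm on $\mathbb R^n$. Let $p,q$ be finitely supported probabilities on $\mathbb R^n$, and let $y\sim p$. If $y\in B(y',\delta/2)$, then $B(y,\delta)\supset B(y',\delta/2)$. Therefore

$$\mathbb E\,\frac{1\{y\in B(y',\delta/2)\}}{p(B(y,\delta))}\le1\qquad\text{for every }y'. \tag{6}$$

Averaging over $y'\sim q$ and applying Jensen's inequality gives

$$\mathbb E\log\frac1{p(B(y,\delta))}\le\mathbb E\log\frac1{q(B(y,\delta/2))}. \tag{7}$$

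Fix $\mathbf D$ and identify each function with its vector of values at the design points.

For (i), apply (7) with $p=\pi$ and $q$ uniform on a grid with $\lceil2/\delta\rceil\le4/\delta$ points per coordinate. Then use $\int_0^2\delta\log(4/\delta)\,d\delta<3$. For (ii), take $p$ uniform on $F$ and $q=\pi$, and integrate.

For (iii), we may assume $n=mn'$, since $\Lambda_n$ is nondecreasing in $n$. Split the points into $m$ blocks of size $n'$. Take $p=\pi$, and let $q$ be the product of its block marginals.

For (iv), the inequality $1-u\le-\log u$ gives $\mathbb P(|f-g|_{\mathbf D}>\delta)\le\bar h(\delta)$. Multiply by $2\delta$ and integrate. ∎

## S.2 Proof of Theorem 3.1

The first inequality follows from the next lemma with $W=f$.

**Lemma S.2** *Let $W$ be finite-valued and independent of $\mathbf D$, and let $f_W$ have law $\pi$. Suppose that $\mathbb E(Y_i|W,\mathbf D)=f_W(X_i,Z)$ and $\mathbb E(Y_i^2|W,\mathbf D)\le4$ for all $i$. Then*

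$$\Lambda_n(\pi)\le CL^2\,I(W;\mathbf Y|\mathbf D)+C/T.$$

*Proof.* Fix $\mathbf D$ and $\delta\in(0,2]$, and put $\eta=(3Tn)^{-2}$. Given $W$, draw independent copies of $\mathbf Y$ at this design. Arrange them in $\lceil8\log(n/\eta)\rceil$ blocks of size $\lceil64/\delta^2\rceil$. This uses $m\le CL/\delta^2$ copies.

Let $\hat y$ be the coordinatewise median of the block means. By Chebyshev's inequality, a block mean misses a given coordinate by more than $\delta/2$ with probability at most $1/4$. Hoeffding's inequality and a union bound then give

$$\mathbb P\big(|f_W-\hat y|_{\mathbf D}>\delta/2\ \big|\ W\big)\le\eta.$$

The copies are conditionally independent, so $I(W;\hat y)\le m\,I(W;\mathbf Y)$.

Define

$$\phi=\eta+1\{|f_W-\hat y|_{\mathbf D}\le\delta/2\}\,e^{h_\pi(f_W,\delta)}.$$

Under the product of the marginal laws of $W$ and $\hat y$, the mean of $\phi$ is at most $1+\eta$, by (6). Under their joint law, $\mathbb E\log\phi\ge(1-\eta)\mathbb E\,h_\pi(f_W,\delta)+\eta\log\eta$. The Donsker–Varadhan inequality gives $I(W;\hat y)\ge\mathbb E\log\phi-\log(1+\eta)$. Averaging over $\mathbf D$, we obtain

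$$\bar h(\delta)\le CL\delta^{-2}I(W;\mathbf Y|\mathbf D)+C/T .$$

Multiply by $\delta$ and integrate over $[1/(Tn),2]$. By Lemma S.1(i) and $\delta\log(4/\delta)\le4$, the remaining interval contributes at most $4/T$. ∎

The second inequality requires a construction.

**Lemma S.3** *Let $f\sim\pi$. From $f$ and auxiliary randomness, both independent of the design, one can construct random functions $Q$ and $V$ with the following properties.*

*(i) Given $f$, the function $P=Q+V$ has mean $f$ and pointwise variance at most one. The function $Q$ has mean bounded by one and pointwise second moment at most two.*

*(ii) $n\,\mathbb E\|V\|^2\le C\Lambda_n(\pi)+1/(20T)$.*

*(iii) There is a function $S$ of $Z$, $f$ and the auxiliary randomness such that $(S,Z)$ determines $Q(\cdot,Z)$ and $I(f;S|Z)\le CL^2\Lambda_n(\pi)+1/(20T)$.*

*Proof.* Put $K=\lceil\log_2(10Tn)\rceil$ and $\delta_j=2^{1-j}$ for $0\le j\le K$. Since $\bar h$ is nonincreasing,

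$$\sum_{j=1}^K\delta_j^2\,\bar h(\delta_j)\le\tfrac83\Lambda_n(\pi). \tag{8}$$

Draw the following independently of each other and of $f$:

- a codebook $g_1,g_2,\dots$, iid from $\pi$;
- an integer $\tau$, uniform on $\{0,\dots,n-1\}$;
- auxiliary points $X_1',\dots,X_n'$, iid from $\nu(\cdot\,|z)$ and realized for all $z$ as measurable functions of $z$ and uniform variables;
- Bernoulli variables $\xi_1,\dots,\xi_K$ with means $p_j=\min(1,9K\delta_j^2)$.

Let $N_j=N_j(z)$ be the first $k$ such that $|g_k-f|(X_i',z)\le\delta_j$ for all $i\le\tau$. It is finite because $f$ occurs in the codebook, and $N_0=1$.

Set $a_0=g_1$. For $j\ge1$, let $d_j$ be the function $g_{N_j}-a_{j-1}$ clipped pointwise to $[-3\delta_j,3\delta_j]$, and set $a_j=a_{j-1}+d_j$. Each $a_j$ lies between $a_{j-1}$ and $g_{N_j}$, so $|a_j|\le1$. Define

$$Q=a_0+\sum_{j=1}^K\frac{\xi_j}{p_j}\,d_j,\qquad V=f-a_K. \tag{9}$$

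*Part (i).* We have $P-f=Q-a_K=\sum_j(\xi_j/p_j-1)d_j$. Given everything except the $\xi_j$, this sum has mean zero and variance at most $\sum_{j:p_j<1}9\delta_j^2/p_j\le1$.

*Part (ii).* Call $j\ge1$ *bad* at $(x,z)$ if $|g_{N_j}-f|(x,z)>\delta_j$. Before the first bad index no clipping occurs, because $\delta_l+\delta_{l-1}=3\delta_l$. If $j$ is the first bad index, it follows that $|V|\le\delta_{j-1}+\sum_{l\ge j}3\delta_l\le8\delta_j$. If no index is bad, then $|V|\le\delta_K$. Thus

$$V^2\le\delta_K^2+64\sum_j\delta_j^2\,1\{j\text{ is bad}\}. \tag{10}$$

Fix $j$ and evaluate at an independent pair $(X,Z)\sim\nu$. Let $q_k$ be the $\pi$-mass of the functions that are within $\delta_j$ of $f$ at the first $k$ auxiliary points, so that $q_0=1$. Given $f$, $Z$, the auxiliary points and $\tau=k$, the function $g_{N_j}$ has law $\pi$ conditioned on this set. It does not depend on $X'_{k+1}$, which can therefore take the place of $X$. Hence

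$$\mathbb P(j\text{ is bad})=\frac1n\sum_{k=0}^{n-1}\mathbb E\Big(1-\frac{q_{k+1}}{q_k}\Big)\le\frac1n\,\mathbb E\log\frac1{q_n}=\frac{\bar h(\delta_j)}n. \tag{11}$$

Now combine (8), (10), (11) and $n\delta_K^2\le1/(20T)$.

*Part (iii).* Let $j^*$ be the largest $j$ with $\xi_j=1$, or zero if there is none. Let $S$ consist of the codebook, the $\xi_j$, and the indices $N_j(Z)$ for $j\le j^*$. Then $(S,Z)$ determines $Q(\cdot,Z)$.

The codebook and the $\xi_j$ are independent of $(f,Z)$, and the $\xi_j$ are independent of the indices. Writing $H$ for Shannon entropy, we get

$$I(f;S|Z)\le\sum_{j=1}^K\mathbb P(j^*\ge j)\,H(N_j)\le12K\sum_{j=1}^K\delta_j^2H(N_j).$$

Conditionally, $N_j$ is geometric with mean $1/q_\tau\le1/q_n$. Hence $\mathbb E\log N_j\le\bar h(\delta_j)$.

Put $\eta=1/(640KT)$. Bound $H(N_j)$ by the cross entropy with the law that has mass $1-\eta$ at $1$ and mass $\eta/(k(k-1))$ at $k\ge2$. This gives

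$$H(N_j)\le2\eta+\big(2+\log_2(1/\eta)\big)\,\mathbb E\log N_j\le2\eta+CL\,\bar h(\delta_j).$$

The claim follows from (8), $K\le CL$ and $\sum_{j\ge1}\delta_j^2\le4/3$. ∎

To finish the proof of Theorem 3.1, use the curves $P=Q+V$ with standard normal errors. Given $(S,\mathbf D)$, compare $\mathbf Y$ with the normal law that has identity covariance and is centered at the values of $Q$. This yields

$$I(f;O_1)\le I(f;S|Z)+I(f;\mathbf Y|S,\mathbf D)\le I(f;S|Z)+\frac n2\mathbb E\|V\|^2\le C_1L^2\Lambda_n(\pi)+\frac1{10T}, \tag{12}$$

for an absolute constant $C_1\ge1$. ∎

## S.3 Reduction to a Bayes problem

For the upper bounds, add an independent standard normal variable to every response. The conditional second moments are then at most four. All laws of the data are dominated by the product of the design law and Lebesgue measure.

Restrict estimators to a finite net. The randomized rules then form a convex, weak-star compact set, on which every risk is affine and continuous. By the minimax theorem (Sion, 1958), the minimax risk equals the supremum of the Bayes risks over finitely supported distributions on admissible laws. This remains true if a bounded function of the law is subtracted from the loss. All randomization can be removed at the end by Jensen's inequality.

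So let $\vartheta$ be a random admissible law that takes finitely many values, and let $\mu$ be its mean. Write $O^t=(O_1,\dots,O_t)$.

A *hint at time $t$* is a finite-valued function $W$ of $\vartheta$, $O^t$ and independent auxiliary randomness. Its *cost* is $I(W;\vartheta|O^t)$. Its *error* is $\mathbb E\|\mu-\mathbb E(\mu|W,O^t)\|^2$.

**Lemma S.4** *Let $W$ be a hint at time $t$ with cost at most $H$ and error at most $v$. Let $b\ge1$ and $t+b\le T$. Then there is an $s\in\{t,\dots,t+b-1\}$ with the following property. If $f=\mathbb E(\mu|W,O^s)$ and $\pi$ is the conditional law of $f$ given $O^s$, then*

$$\mathbb E\|\mu-f\|^2\le v\qquad\text{and}\qquad\mathbb E\Lambda_n(\pi)\le CL^2H/b+C/T.$$

*Moreover, the Bayes risk without any hint is at most $v+\frac12\mathbb E\|f-f'\|^2$, where $f'$ is a second, conditionally independent draw from $\pi$.*

*Proof.* Given $(\vartheta,O^t)$, the hint is independent of the later curves. The chain rule and data processing give

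$$\sum_{s=t}^{t+b-1}I(W;O_{s+1}|O^s)\le I(W;\vartheta|O^t)\le H.$$

Choose an $s$ whose term is at most $H/b$. Given $(W,O^s)$, the next curve follows a mixture of the possible laws. Its design has the usual law, its mean is $f$, and its second moments are at most four. Lemma S.2, applied given $O^s$, bounds $\mathbb E\Lambda_n(\pi)$.

Conditioning on more data cannot increase the error, so $\mathbb E\|\mu-f\|^2\le v$. Finally, by orthogonality,

$$\mathbb E\|\mu-\mathbb E(\mu|O^s)\|^2=\mathbb E\|\mu-f\|^2+\tfrac12\mathbb E\|f-f'\|^2.\qquad∎$$

## S.4 Proof of Theorem 3.2

Write $\rho=\rho(T,n)$ and let $\Delta$ be the diameter of $\mathcal F$. We may assume $\Delta>0$.

**Scaling.** Shrinking a finite set $F\subset\mathcal F$ toward one of its members by a factor $u\le1$ keeps it inside $\mathcal F$. This multiplies $\operatorname{sep}(F)$ by $u$ and $\Lambda_n(F)$ by $u^2$. Therefore

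$$\operatorname{sep}(F)^2\le\rho^2\max\Big\{1,\frac{T\Lambda_n(F)}{\log|F|}\Big\}\qquad\text{whenever }|F|\ge2. \tag{13}$$

For a pair, $\Lambda_n(\{f,g\})=\frac12(\log2)\,\mathbb E|f-g|_{\mathbf D}^2$. Thus

$$\|f-g\|^2\le\rho^2\max\big\{1,\tfrac T2\mathbb E|f-g|_{\mathbf D}^2\big\}\quad\text{for }f,g\in\mathcal F,\qquad\text{and so}\quad\Delta^2\le2T\rho^2. \tag{14}$$

**Lower bound.** Take any $F$ that satisfies the condition in (3). Shrink it by $u=(6C_1L^2)^{-1/2}$, and let $f$ be uniform on the resulting set. By (12),

$$I(f;O^T)\le\tfrac16\log|F|+\tfrac1{10}\le\tfrac13\log|F|.$$

The binary entropy of $1/10$ is less than $\frac12\log2$. Fano's inequality therefore shows that every test errs with probability at least $1/10$. Hence $R(T,n)\ge u^2\operatorname{sep}(F)^2/40$. Taking the supremum over $F$ and using (14),

$$R(T,n)\ge cL^{-2}\rho^2\ge cL^{-2}\Delta^2/(2T). \tag{15}$$

**Compression.** We claim the following. For every prior $\pi$ on $\mathcal F$ and every integer $M\ge(3Tn)^2$, there are $g_1,\dots,g_M$ in the support of $\pi$ with

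$$\mathbb E_{f\sim\pi}\min_{k\le M}\|f-g_k\|^2\le\rho^2\Big(2+\frac{16LT\Lambda_n(\pi)}{\log M}\Big). \tag{$*$}$$

Draw $f,g_1,\dots,g_M$ independently from $\pi$. For $u>\rho$, let $p(u)=\mathbb P(\min_k\|f-g_k\|>u)$. Let $F$ consist of those $g_k$ whose distance from all their predecessors exceeds $u$. Then $\mathbb E|F|\ge Mp(u)$. By (13) and Lemma S.1(ii),

$$|F|\log|F|\le4(\rho/u)^2\,T\sum_{k=1}^M\lambda_\pi(g_k).$$

This also holds when $|F|=1$. Take expectations and apply Jensen's inequality to $x\log x$. If $p(u)>M^{-1/2}$, the left side has mean at least $\frac12Mp(u)\log M$. In either case,

$$p(u)\le M^{-1/2}+8(\rho/u)^2\,T\Lambda_n(\pi)/\log M .$$

Integrate $2u\,p(u)$ over $(\rho,\Delta]$ and add $\rho^2$. By (14), $\Delta^2M^{-1/2}\le\rho^2$ and $\log(\Delta/\rho)\le L$. So $(*)$ holds on average over the $g_k$, and hence for some choice of them.

**Upper bound.** By (3) and Lemma S.1(i), every finite $F\subset\mathcal F$ with $\operatorname{sep}(F)>\rho$ has $\log|F|\le3Tn$. Hence $\mathcal F$ has a $\rho$-net $\mathcal N$ with $\log|\mathcal N|\le3Tn$.

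Put $J=\lceil\log_2(3Tn)\rceil$. If $T\le J$, then $R(T,n)\le\Delta^2\le CL\rho^2$ by (14). Otherwise let $b=\lfloor T/(J+1)\rfloor$ and $H_j=2^{J-j+1}L$. In the Bayes problem of Section S.3, we construct hints $W_0,\dots,W_J$. The hint $W_j$ has time at most $jb$, cost at most $H_j$, and error denoted by $v_j$.

Let $W_0$ be the net point nearest to $\mu$. Its cost is at most $3Tn\le H_0$, and $v_0\le\rho^2$.

Given $W_j$, Lemma S.4 provides $s$, $f$ and $\pi$ with $\mathbb E\Lambda_n(\pi)\le CL^3H_j/T$. By convexity, $\pi$ is a prior on $\mathcal F$. For each value of $O^s$, choose the best codebook in $(*)$ with $M=e^{H_{j+1}}$. This is a choice among finitely many possibilities, so it can be made measurably. Let $W_{j+1}$ be the index of the codeword nearest to $f$.

This is a hint at time $s$ with cost at most $H_{j+1}$. The difference $\mu-f$ is orthogonal to all functions of $(W_j,O^s)$. Therefore

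$$v_{j+1}\le v_j+\rho^2\big(2+CL^4H_j/H_{j+1}\big)\le v_j+CL^4\rho^2 .$$

It follows that $v_J\le CL^5\rho^2$, while $H_J=2L$. A last application of Lemma S.4 gives $\mathbb E\Lambda_n(\pi)\le CL^4/T$. By (14) and Lemma S.1(iv),

$$\mathbb E\|f-f'\|^2\le\rho^2\big(1+T\,\mathbb E\Lambda_n(\pi)\big)\le CL^4\rho^2 .$$

The Bayes risk is thus at most $CL^5\rho^2$. Projecting the Bayes estimator onto $\mathcal N$ preserves this bound up to a constant. The reduction of Section S.3 completes the proof. ∎

## S.5 Proof of Theorem 3.3

**Necessity.** The zero estimator and (15) give $0\le r\le1$. Observations can be discarded, so $r$ is nondecreasing.

For $\theta'<\theta$, put

$$n=\lceil T^\theta\rceil,\qquad T'=\lceil16\,T^{(1+\theta)/(1+\theta')}\rceil,\qquad n'=\lceil (T')^{\theta'}\rceil.$$

Then $4\lceil n/n'\rceil T\le4T+8T^{1+\theta}(T')^{-\theta'}\le T'$. By Lemma S.1(iii), $T\Lambda_n(F)\le T'\Lambda_{n'}(F)$ for every $F$. Hence $\rho(T,n)\ge\rho(T',n')$. Theorem 3.2 now gives $r(\theta)\le r(\theta')(1+\theta)/(1+\theta')$.

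**Construction.** Let $r$ satisfy (4). The two monotonicity conditions imply that $r$ is continuous. Take the uniform design on $[0,1]^2$.

For integers $k\ge1$ and $0\le l\le k^2$, choose disjoint intervals $E_{kl}\subset[0,1]$ of length $w=k^{-4}/4$. These lengths sum to less than one. Suppressing the indices $k$ and $l$, put

$$u^2=2^{-k\,r(l/k)},\qquad M=\lceil2^ku^2\rceil,\qquad a=2^{-l-1}.$$

Divide each of $E_{kl}$ and $[0,a]$ into $M$ equal cells. The strip $[0,1]\times E_{kl}$ is partitioned by the sets

$$A_j=(a,1]\times(\text{cell }j\text{ of }E_{kl}),\qquad B_j=(\text{cell }j\text{ of }[0,a])\times E_{kl},$$

and $\nu(A_j\cup B_j)=w/M$.

Let $\mathcal F$ consist of all functions that vanish off the strips and, in every strip, equal a constant $g_j\in[-u,u]$ on $A_j\cup B_j$. This class is convex and does not depend on $T$ or $n$. The dependence on $z$ is repeated in a narrow range of $x$, which a typical curve reaches only if $n\gtrsim 1/a$.

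**Upper bound.** In one strip we can estimate $g_j$ by zero, or by

$$\frac1{Tn\,\nu(G)}\sum_{i,t}Y_{it}\,1_G(X_{it},Z_t),\qquad G=A_j\ \text{ or }\ G=B_j.$$

The last two estimators are unbiased. Since $\mathbb E(Y_iY_{i'}|\mathbf D)\le3$, their variances are at most

$$\frac{6M}{Tw}\qquad\text{and}\qquad\frac3{Tw}\Big(\frac M{na}+1\Big).$$

As $M\le2^{k+1}u^2$, the best of the three choices has integrated risk on the strip at most

$$Cu^2\min\Big\{1,\frac{2^k}T,\frac{2^{k+l}}{Tn}\Big\}+\frac CT .$$

Write $2^k=T^s$ and $\theta'=l/k$. The first term is at most $CT^{-m}$, where

$$m=s\,r(\theta')+\max\{0,\ 1-s,\ 1+\theta-s(1+\theta')\}.$$

If $\theta'\ge\theta$, then $m\ge s\,r(\theta')+(1-s)_+\ge r(\theta')\ge r(\theta)$. If $\theta'<\theta$, put $s_0=(1+\theta)/(1+\theta')$. Then $m\ge s\,r(\theta')+(s_0-s)_+\ge s_0\,r(\theta')\ge r(\theta)$. So every strip contributes at most $CT^{-r(\theta)}$.

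If $r(0)=0$, then $r\equiv0$ and the upper bound is trivial. Otherwise use the zero estimator on all strips with $k>(\log_2T)/r(0)$. There $u^2\le1/T$, so these strips together contribute at most $1/T$. Only $O(\log^3T)$ strips remain. Hence $R(T,n)\le T^{-r(\theta)+o(1)}$.

**Lower bound.** Take $k=\lceil\log_2T\rceil$ and $l=\lceil\log_2n\rceil$. For large $T$ we have $l\le k^2$. Also $na\le1/2$ and $Tu^2\le M$.

Let $g$ range over $\{-u,u\}^M$ in this strip, and set the mean to zero elsewhere. Let $P_t$ be the mean plus a standard normal intercept, and let the errors be standard normal. Given the design, shifting the mean of $\mathbf Y$ by $y_0\mathbf 1+y$ has Kullback–Leibler divergence at most $(y_0^2+\|y\|_2^2)/2$.

Change the sign of $g_j$. If $Z$ lies in cell $j$, take $|y_0|=2u$. Then $y$ has entries of size at most $2u$, supported on the points with $X_i\le a$. If $Z$ lies elsewhere in $E_{kl}$, take $y_0=0$. Then only the points in $B_j$ contribute. The divergence for $T$ curves is therefore at most

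$$2Tu^2\,\frac wM\,(1+2na)\le4w\le1 .$$

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of the signs makes at least $cM$ errors in expectation for some $g$. Each error costs at least $u^2w/M$. Hence $R(T,n)\ge cwu^2$. Since $l/k\to\theta$ and $r$ is continuous, this equals $T^{-r(\theta)+o(1)}$. ∎

## S.6 Proof of Theorem 3.4

Put

$$a=\frac{2(1+\theta)}{2+\alpha},\qquad\gamma=1+\theta-a=\frac{a\alpha}2>0,\qquad\varepsilon^2=T^{-a}.$$

Choose an $\varepsilon$-net $\mathcal N$ of $\mathcal F$ with $\log|\mathcal N|=T^{\gamma+o(1)}$. Write $d(g)=\inf_{f\in\mathcal F}\|f-g\|$, and fix $\zeta\in(0,1)$.

**The exponent cannot be larger.** Discrete observations can be simulated from full curves, so $\bar r(\theta)\le\bar r(\infty)$.

Next we use the argument of Yang and Barron (1999). Take $P_t=\mu$ and standard normal errors. Comparison with the uniform mixture over $\mathcal N$ shows that every prior on $\mathcal F$ satisfies

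$$I(\mu;O^T)\le\log|\mathcal N|+Tn\varepsilon^2/2=T^{\gamma+o(1)}.$$

The class contains an $\varepsilon^{1+\zeta}$-separated set with log-cardinality $T^{(1+\zeta)\gamma+o(1)}$. Apply Fano's inequality and let $\zeta\downarrow0$. This gives

$$R(T,n)\ge T^{-a-o(1)}, \tag{16}$$

and so $\bar r(\theta)\le a$.

**The exponent is attained.** Consider the Bayes problem of Section S.3, now without requiring $\mu\in\mathcal F$. Put

$$J=\lceil\gamma/\zeta\rceil,\qquad b=\Big\lfloor\frac T{J+1}\Big\rfloor,\qquad m=\lceil T^{1-\zeta}\rceil,\qquad U=\mathbb E\,d(\mu)^2+T^{-a}+T^{-(1-\zeta)\bar r(\infty)}.$$

The number $J$ does not depend on $T$. None of the $o(1)$ terms below depends on the distribution of $\vartheta$.

We construct hints $W_0,\dots,W_J$ such that $W_j$ has time at most $jb$, cost at most $T^{(\gamma-j\zeta)_++o(1)}$, and error at most $T^{o(1)}U$. The net point nearest to $\mu$ serves as $W_0$.

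Given $W_j$, Lemma S.4 provides $s$, $f$ and $\pi$ with

$$\mathbb E\|\mu-f\|^2\le T^{o(1)}U,\qquad\mathbb E\Lambda_n(\pi)\le T^{(\gamma-j\zeta)_+-1+o(1)}. \tag{17}$$

Given $(f,O^s)$, we generate $m$ artificial, fully observed curves. For each one, draw a fresh covariate. At this covariate, average two conditionally independent copies of the function $Q$ that Lemma S.3 constructs for $\pi$.

By part (i) of that lemma, these curves are iid from an admissible law with mean $q=f-\mathbb E(V|f,O^s)$. By part (ii) and (17),

$$\mathbb E\|q-f\|^2\le\mathbb E\|V\|^2\le T^{\gamma-1-\theta+o(1)}=T^{-a+o(1)}.$$

Hence $\mathbb E\|q-\mu\|^2$ and $\mathbb E\,d(q)^2$ are both at most $T^{o(1)}U$.

Apply to the artificial curves an estimator $\tilde\mu$ that stably attains $\bar r(\infty)$. By (5), $\mathbb E\|\tilde\mu-q\|^2\le T^{o(1)}U$. Let $W_{j+1}$ be the net point nearest to $\tilde\mu$. This is a hint at time $s$. Its error is at most $T^{o(1)}U$, because

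$$\|W_{j+1}-\mu\|\le2\|\tilde\mu-\mu\|+d(\mu)+\varepsilon .$$

Given $O^s$, the new hint depends on $\vartheta$ only through $f$. It is computed from the fresh covariates and $2m$ conditionally independent messages $S$. By Lemma S.3(iii) and (17), its cost is at most

$$2m\big(CL^2\,\mathbb E\Lambda_n(\pi)+1/T\big)\le T^{(\gamma-(j+1)\zeta)_++o(1)}.$$

This completes the induction.

The hint $W_J$ has cost at most $T^{o(1)}$. A last application of Lemma S.4, together with Lemma S.1(iv), bounds the Bayes risk by $T^{o(1)}(U+1/T)$. We have $U\ge1/T$, since $\bar r(\infty)\le1$. After projection onto $\mathcal N$, the Bayes risk is therefore at most $A_TU$ for some $A_T=T^{o(1)}$.

Apply the minimax theorem to the loss $\|\hat\mu-\mu\|^2-A_T\,d(\mu)^2$. It shows that $\min\{a,(1-\zeta)\bar r(\infty)\}$ is stably attainable at $\theta$. Let $\zeta\downarrow0$. ∎

## S.7 Proof of Corollary 3.1

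Let $\mathcal G$ be the class of sections, and let $p\le\kappa$.

For the lower bound, take $P_t(x,z)$ to be $g(z)$ plus a standard normal intercept, with $g\in\mathcal G$. Even full curves then amount to only $T$ Gaussian regression observations. The argument for (16) gives $R(T,n)\ge T^{-2/(2+\beta)-o(1)}$, and also $\bar r(\infty)\le2/(2+\beta)$. In view of (16) and Theorem 3.4, it remains to attain $2/(2+\beta)$ stably from full curves.

Put $\varepsilon^2=T^{-2/(2+\beta)}$. Choose an $\varepsilon$-net $G\subset\mathcal G$ with $\log|G|=T^{1+o(1)}\varepsilon^2$. Fix $x$ and define

$$\langle g,g'\rangle_x=\mathbb E\big(p(x|Z)g(Z)g'(Z)\big).$$

Let $\psi$ range over the normalized differences $(g-g')/\|g-g'\|_x$ with $g,g'\in G$ and $\|g-g'\|_x>0$. The variables $p(x|Z_t)P_t(x,Z_t)\psi(Z_t)$ are iid, with mean $\langle\mu(x,\cdot),\psi\rangle_x$ and second moment at most $2\kappa$.

Take their medians of means $\hat\ell(\psi)$ over $\lceil8\log(T|G|^2)\rceil=o(T)$ blocks. As in Lemma S.2, with probability at least $1-1/T$ all of these estimates have error at most $T^{o(1)}\varepsilon$. The bound does not depend on $x$.

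Let $\hat\mu(x,\cdot)$ minimize $\max_\psi|\langle g,\psi\rangle_x-\hat\ell(\psi)|$ over $g\in G$. On the event just described, every $g\in G$ satisfies

$$\|\hat\mu(x,\cdot)-g\|_x\le2\max_\psi|\langle g,\psi\rangle_x-\hat\ell(\psi)|\le2\|g-\mu(x,\cdot)\|_x+T^{o(1)}\varepsilon .$$

For any $f\in\mathcal F$, choose $g$ with $\|g-f(x,\cdot)\|_x\le\sqrt\kappa\,\varepsilon$. Off the event, the squared error is at most $4\kappa$. Hence

$$\mathbb E\|\hat\mu(x,\cdot)-\mu(x,\cdot)\|_x^2\le C\|f(x,\cdot)-\mu(x,\cdot)\|_x^2+T^{o(1)}\varepsilon^2 .$$

Integrating with respect to $\omega(dx)$ and taking the infimum over $f$ gives (5) with $s=2/(2+\beta)$. ∎
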